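# When Does the Generator Need More Samples Than the Discriminator in Generative Adversarial Networks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper compares the sample complexities of the two players of a generative adversarial network (GAN). The generator must learn a target distribution in the distance induced by a bounded symmetric discriminator class. The discriminator must only find one function that separates the target from a given distribution. Let $L\approx\log(\epsilon^{-2}\log N_\epsilon)$, where $N_\epsilon<\infty$ is the covering number of the generator model. For any such model, we give a training scheme that calls a regularized mixture discriminator $L$ times, where boosting uses about $2^L$ calls. Its estimation error is at most $3\epsilon$ plus twice the sum of the discriminator's excess risks. For closed convex models containing the target, with continuous discriminators on a compact domain, we remove the regularizer: if $n$ samples suffice to train an $\epsilon$-optimal discriminator, then $4L^2n$ samples suffice to learn the distribution to accuracy $8L^3\epsilon$. No densities or smoothness are assumed. If $\log N_\epsilon$ is polynomial in $1/\epsilon$, the two players thus have the same minimax exponent on these models, even when the discriminator only has to capture a constant fraction of the distance. We also show that a combined loss of order $L$ in samples and accuracy is unavoidable, and that the equivalence fails polynomially when both convexity and regularization are absent. The results are statistical, and no computational efficiency is claimed.**

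***Index Terms*—GAN training, estimation error, sample complexity, minimax rates, strong data processing**

## I. Introduction

A generative adversarial network (GAN) [1] fits a distribution by playing a generator against a discriminator. Write $pf=\mathbb E_{\mathbf x\sim p}f(\mathbf x)$. Given a discriminator class $\mathcal F$, the fit is measured by

$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}\,(p-q)f, \tag{1}$$

which is the neural net distance [2] when $\mathcal F$ consists of neural networks. Let the *model* $\mathcal P$ be the set of distributions that the generator can produce. If $\widehat p$ is trained on samples from a target $p$, its estimation error is

$$d_{\mathcal F}(p,\widehat p)-\inf_{g\in\mathcal P}d_{\mathcal F}(p,g). \tag{2}$$

Ji, Zhou and Liang [3] bounded this error for empirical GAN training, and bounded the generalization error of the stochastic gradient method (SGM). In both bounds the generator's samples carry a larger coefficient than the real samples. They concluded that the generator is the more sample-hungry player. Their evidence is a comparison of upper bounds for specific procedures, so it leaves open whether one player's task is intrinsically harder.

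There is good reason to expect that it is. The discriminator has to find a single $f$ that nearly attains the supremum in eq. (1). The generator has to be accurate against all $f$ at once. A good estimate of $p$ immediately gives a good discriminator, but the standard converse, boosting, trains about $\epsilon^{-2}\log N_\epsilon$ discriminators. Here $N_\epsilon$ is the covering number of $\mathcal P$ at accuracy $\epsilon$. A loss of this size changes the exponent of the convergence rate. This leads to three questions.

Q1: For an arbitrary model, how many trained discriminators are needed to control the estimation error?

Q2: When does the ordinary discriminator problem in eq. (1) already require as many samples as learning the distribution?

Q3: Are there problems in which the generator provably needs more samples?

### A. Our Contributions

We assume throughout that $\mathcal F$ is symmetric and bounded by one, and that the covering numbers of $\mathcal P$ are finite. For $\epsilon\in(0,1/2]$, all overheads are expressed through

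$$L=\left\lceil\log_2\frac{1+\log N_\epsilon}{\epsilon^2}\right\rceil. \tag{3}$$

We first show that $L$ discriminators suffice for every model, provided that they may be mixtures of functions in $\mathcal F$ and are trained with an explicit convex regularizer (Theorem 1). The estimation error of the resulting mixture of generators is at most $3\epsilon$ plus twice the sum of the discriminators' excess risks. The bound is deterministic and holds for every target and every training algorithm. Whatever makes these discriminators generalize therefore transfers to the generator.

We then treat the unregularized problem, which is our main result (Theorem 2). Suppose that the model is closed, convex and contains the target, and that the discriminators are continuous on a compact domain. If the discriminator reaches accuracy $\epsilon$ with $n$ samples, then the generator reaches accuracy $8L^3\epsilon$ with $4L^2n$ samples. If the discriminator only captures a fixed fraction of the distance, the overhead is $2^{O(\sqrt L)}$.

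We finally give two separations. Even for convex models and regularized discriminators, the product of the losses in samples and accuracy can be of order $L$ (Theorem 3). For a nonconvex model in dimension $k$, an unregularized discriminator can succeed with one sample while the generator needs order $\sqrt k$ samples (Theorem 4).

### B. Related Work

**Estimation error of GANs:** The bounds in [2]–[4] rest on uniform convergence over the discriminator class. Minimax rates for smoothness classes were derived in [5], [6]. These works evaluate the generator's error for particular classes. We compare it with the discriminator's error without computing either one.

**Learning versus estimation:** When all distributions are allowed, learnability and uniform convergence are classically equivalent [7]. For restricted families, Hopkins et al. [8] showed that PAC learning does not imply estimation of the marginal distribution, and asked for natural conditions that restore the implication. Their learning problem differs from ours, but Theorem 2 is a quantitative result of this kind, with convexity as the condition. Hu, Peale and Reingold [9] characterized the sample complexity of the related task of outcome indistinguishability up to factors polynomial in $1/\epsilon$. Estimating the *value* of a distance, or testing between simulators, can be polynomially easier than learning [10], [11]. To our knowledge, it was not known that finding a *witness* is nearly as hard as learning on general convex models.

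**Boosting:** Multiplicative weights and other online methods turn distinguishers into generators [12]–[15]. Their round counts are polynomial in $1/\epsilon$ and in a complexity parameter such as $\log N_\epsilon$. Theorem 1 replaces this count by its logarithm, at the price of a regularized objective.

**Techniques:** Our regularizer comes from maximum entropy duality [16], and it anticipates the generator's response as in unrolled GANs [17]. Using geometrically varying scales to turn small excess risks into a small gradient resembles recursive regularization [18]. The proof of Theorem 2 borrows the link between concave envelopes and strong data processing [19], [20], and the chain-rule argument behind [21] and the pinning lemma [22]. The discriminator in Theorem 3 uses the principle of pessimism, as in [23].

### C. Size of the Overhead

Consider the ReLU discriminators of [3], of depth $d$ on a ball in $\mathbb R^k$. Rescale them so that the radius times the product of the Frobenius norm bounds is one. By [24, Theorem 1], their Rademacher complexity on $r$ points is at most $(\sqrt{2d\log2}+1)/\sqrt r$. By symmetrization, every distribution on the ball is within $\epsilon/4$ of an empirical distribution with $r=O(d/\epsilon^2)$ atoms. Moving the atoms to a net of $(1+8/\epsilon)^k$ points costs another $\epsilon/4$. Hence, for every model on the ball and all widths,

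$$L=O\big(\log(dk/\epsilon)\big).$$

Similarly, $L=O(\log(1/\epsilon))$ whenever $\log N_\epsilon$ is polynomial in $1/\epsilon$. This includes every model on a cube of fixed dimension under the Wasserstein-1 distance.

## II. Estimation Error via Regularized Discriminators

### A. Problem Formulation

Let $\mathcal F=-\mathcal F$ be a nonempty class of measurable functions from $\mathcal X$ to $[-1,1]$, and let $\mathcal H$ be the set of their finite convex combinations. Then $|(p-q)h|\le d_{\mathcal F}(p,q)$ for $h\in\mathcal H$. Let $N_\epsilon$ be the least number of closed $d_{\mathcal F}$-balls of radius $\epsilon$, centered in $\mathcal P$, that cover $\mathcal P$. We assume that it is finite at every positive radius. We fix $\epsilon\in(0,1/2]$ and write $N=N_\epsilon$. By eq. (3),

$$L\ge2,\qquad 2^{-L}\log N\le\epsilon^2. \tag{4}$$

Learning rules may be randomized and may depend on $\mathcal F$ and $\mathcal P$. To avoid measurability questions, each rule has finitely many possible outputs. Since the covering numbers are finite, outputs can be rounded in this way at arbitrarily small cost.

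**Definition 1** (Minimax errors)**.** *Let the rules $\widehat p$, $\widehat f\in\mathcal F$ and $\widehat h\in\mathcal H$ use $n$ i.i.d. samples from $p$. For $\alpha\in(0,1]$, the errors of the generator, the discriminator and the regularized discriminator are*

$$\begin{aligned}
\mathsf G_n&=\inf_{\widehat p}\sup_{p\in\mathcal P}\mathbb E\,d_{\mathcal F}(p,\widehat p),\\
\mathsf D_n^\alpha&=\sup_{q\in\operatorname{conv}\mathcal P}\ \inf_{\widehat f}\ \sup_{p\in\mathcal P}\mathbb E\big[\alpha\, d_{\mathcal F}(p,q)-(p-q)\widehat f\,\big],\\
\mathsf R_n&=\sup_R\ \inf_{\widehat h}\ \sup_{p\in\mathcal P}\mathbb E\Big[\sup_{h\in\mathcal H}\{ph-R(h)\}-\{p\widehat h-R(\widehat h)\}\Big],
\end{aligned}$$

*where $R$ ranges over bounded convex functions on $\mathcal H$. We write $\mathsf D_n=\mathsf D_n^1$.*

In $\mathsf D_n$ the discriminator knows $q$, as if it had unlimited generated samples. In $\mathsf R_n$ the known term $qh$ is absorbed into $R$. We have

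$$\mathsf D_n^\alpha\le\mathsf D_n\le\mathsf R_n\le2\mathsf G_n. \tag{5}$$

For the middle inequality, take $R(h)=qh$ and output a random component of $\widehat h$. For the last, approximately maximize $\widehat ph-R(h)$. Our goal is to reverse eq. (5).

### B. Upper Bound on Estimation Error

Let $g_1,\dots,g_N\in\mathcal P$ be an $\epsilon$-cover, let $w_0$ be uniform on $\{1,\dots,N\}$, and set the stepsizes $\eta_t=2^{L-t}\epsilon$. In round $t=0,\dots,L-1$, the discriminator chooses $h_t\in\mathcal H$ with the aim of maximizing

$$\Psi_t(h)=ph-\frac1{\eta_t}\log\sum_{i=1}^Nw_t(i)\,e^{\eta_t\,g_ih}. \tag{6}$$

The generator then updates its weights by

$$w_{t+1}(i)\propto w_t(i)\,e^{\eta_t\,g_ih_t}. \tag{7}$$

The output is $\widehat p=\sum_iw_L(i)g_i$. For large $\eta_t$, the discriminator faces nearly the best response of the generator. For small $\eta_t$, eq. (6) is nearly the usual GAN objective.

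**Theorem 1.** *Let $p$ be any distribution on $\mathcal X$. Let $h_0,\dots,h_{L-1}\in\mathcal H$ be chosen in any way, and let $\rho_t=\sup_{h\in\mathcal H}\Psi_t(h)-\Psi_t(h_t)$ be their excess risks. Then*

$$d_{\mathcal F}(p,\widehat p)-\inf_{g\in\mathcal P}d_{\mathcal F}(p,g)\le3\epsilon+2\sum_{t=0}^{L-1}\rho_t. \tag{8}$$

*Proof.* See Appendix A. □

The early steps are so large that a slightly inaccurate discriminator can send the generator far from the target. Theorem 1 shows that the later steps repair this, so that the errors only add up.

The theorem also connects the two kinds of error studied in [3]. Suppose that round $t$ uses a fresh batch with empirical distribution $\widehat p_t$, and let $\widehat\Psi_t$ be eq. (6) with $\widehat p_t$ in place of $p$. Given the past, $\sup\Psi_t\le\mathbb E\sup\widehat\Psi_t$, and so

$$\mathbb E\rho_t\le\mathbb E\big[\sup\widehat\Psi_t-\widehat\Psi_t(h_t)\big]+\mathbb E\,(\widehat p_t-p)h_t.$$

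These are the optimization error and the generalization error of the *trained* discriminator. The second is the kind of quantity that stability analysis of SGM controls. Eq. (8) converts them into a guarantee against *all* discriminators.

### C. Minimax Equivalence

**Corollary 1.** *For every $n$, and without any convexity of $\mathcal P$,*

$$\mathsf G_{Ln}\le2L\,\mathsf R_n+3\epsilon.$$

*Proof.* Split the data into $L$ batches of size $n$. The regularizer in eq. (6) is convex, bounded by one, and determined by the earlier rounds. For any $\gamma>0$, a nearly minimax rule for it, applied to batch $t$, gives $\mathbb E\rho_t\le\mathsf R_n+\gamma$ for all $p\in\mathcal P$. Take expectations in eq. (8) and let $\gamma\to0$. □

Corollary 1 applies in particular to neural generator classes. If a single generator is required, projecting $\widehat p$ onto $\mathcal P$ at most doubles the error, up to an arbitrarily small term.

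## III. Unregularized Discriminators on Convex Models

### A. Problem Formulation

We now compare $\mathsf G_n$ with the smallest quantity in eq. (5).

**Assumption 1.** *The domain $\mathcal X$ is a compact metric space, every $f\in\mathcal F$ is continuous, and $\mathcal P$ is convex and closed under weak convergence.*

Examples are the closure of the mixtures of any generator class, the outputs of a fixed continuous generator under all distributions on a compact latent space, and Hölder balls of densities. The members of $\mathcal P$ may be mutually singular, as GAN distributions often are.

Throughout this section we fix integers $s\ge1$ and $\beta\ge2$ with $\beta^s\ge2^L$, and set

$$\kappa=(s+1)\,\alpha^{-s}\epsilon. \tag{9}$$

The main case is $\alpha=1$, $\beta=2$ and $s=L$.

### B. Compression Approach

An unregularized discriminator only returns a direction in which $p$ differs from $q$. The key step turns this into a short description of $p$ itself. Below, $I$ denotes mutual information in nats.

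**Lemma 1** (Compression)**.** *Let $\mathcal P$ be convex and $\mathsf D_n^\alpha\le\epsilon$. Let $a_1,\dots,a_N\in\mathcal P$, let $J$ be a random index, and let $U$ be one sample from $a_J$. Then there is a random index $W\in\{1,\dots,N\}$, drawn from $J$ through a channel, such that*

$$I(W;J)\le\beta n\,I(J;U),\qquad\mathbb E\,d_{\mathcal F}\big(a_J,\mathbb E[a_J\mid W]\big)\le\kappa.$$

*Proof.* See Appendix B. □

The proof repeatedly draws $n$ samples from the current posterior mean and forms a new posterior mean from those samples alone. By convexity, every such mean is a valid target, so the discriminator guarantees that most of the distance from the overall mean survives each step. Given a suitable $W$, however, each step loses a constant fraction of the information. Both can hold only if the distance was small at the start.

Alternating Lemma 1 with conditioning on real samples solves every regularized problem.

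**Proposition 1.** *Let Assumption 1 hold and let $\mathsf D_n^\alpha\le\epsilon$. Then $\mathsf R_{2\beta Ln}\le L\kappa+4\epsilon$.*

*Proof.* See Appendix C. □

### C. Equivalence of the Two Players

**Theorem 2.** *Let Assumption 1 hold. If $\mathsf D_n\le\epsilon$, then*

$$\mathsf G_{4L^2n}\le8L^3\epsilon. \tag{10}$$

*More generally, if $\mathsf D_n^\alpha\le\epsilon$, then for all integers $s\ge1$ and $\beta\ge2$ with $\beta^s\ge2^L$,*

$$\mathsf G_{2\beta L^2n}\le5L^2(s+1)\,\alpha^{-s}\epsilon. \tag{11}$$

*Proof.* By Corollary 1, Proposition 1 and $\epsilon\le\kappa/2$,

$$\mathsf G_{2\beta L^2n}\le2L(L\kappa+4\epsilon)+3\epsilon\le\big(2L^2+4L+\tfrac32\big)\kappa\le5L^2\kappa,$$

where the last step uses $L\ge2$. Taking $\alpha=1$, $\beta=2$ and $s=L$ gives eq. (10). □

**Corollary 2.** *Let Assumption 1 hold, let $\log N_\epsilon$ be bounded by a polynomial in $1/\epsilon$, and let $a>0$.*

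1) *If $\mathsf D_n=O(n^{-a})$, then $\mathsf G_n=O(n^{-a}\log^{3+2a}n)$.*

2) *If $\mathsf D_n^\alpha\le Cn^{-a}$ for fixed $\alpha$ and $C$, then $\mathsf G_n\le n^{-a}e^{O(\sqrt{\log n})}$.*

*Proof.* Take $\epsilon$ of order $n^{-a}$, so that $L=O(\log n)$, and note that $\mathsf G_n$ is nonincreasing. Item 1 follows from eq. (10). Item 2 follows from eq. (11) with $s=\lceil\sqrt L\rceil$ and $\beta=2^s$. □

Together with eq. (5), this shows that capturing even one percent of the distance has the same minimax exponent as learning the whole distribution.

We next limit the number of generated samples, as in [3]. Let $\mathsf D_{n,m}$ be the minimax value of $\mathbb E[d_{\mathcal F}(p,q)-(p-q)\widehat f]$ over $p,q\in\mathcal P$, when $\widehat f$ sees only $n$ samples from $p$ and $m$ samples from $q$.

**Corollary 3.** *Under Assumption 1,*

$$\mathsf D_{\min(n,m)}\le\mathsf D_{n,m}\le4\,\mathsf G_{\min(n,m)}.$$

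*In particular, $\mathsf D_n\le\epsilon$ implies $\mathsf D_{n',n'}\le32L^3\epsilon$ for $n'=4L^2n$.*

*Proof.* A rule that knows $q$ can sample from it, so $\mathsf D_n\le\mathsf D_{n,m}$. Since $\mathcal F=-\mathcal F$, also $\mathsf D_m\le\mathsf D_{n,m}$. For the upper bound, estimate both distributions and approximately maximize $(\widehat p-\widehat q)f$. The last claim follows from eq. (10). □

On convex models, then, unlimited generated samples improve on balanced sample sizes by at most powers of $L$.

## IV. When the Generator Needs More Samples

### A. A Logarithmic Overhead Is Necessary

**Theorem 3.** *For every integer $k\ge2$, there is a pair $(\mathcal F,\mathcal P)$ on a finite domain that satisfies Assumption 1, has $L\le k+O(\log(k/\epsilon))$, and obeys*

$$\mathsf R_{2n}\le\frac{5k^2}{n}\quad\text{for }1\le n\le k^3,\qquad\mathsf G_m\ge0.3\quad\text{for }m\le\frac{k^3}2.$$

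*Proof.* See Appendix D. □

Suppose that $\mathsf G_{An}\le B\,\mathsf R_n+0.1$ holds for all $n$ in this example, with integers $A,B\ge1$. If $26B\le k$, the choice $n=52Bk^2$ gives $\mathsf G_{An}<0.3$, and so $An>k^3/2$. Whether or not $26B\le k$, it follows that $AB>k/104$. For $\epsilon\ge2^{-k}$ this is $\Omega(L)$, while Corollary 1 has $AB=2L^2$.

### B. A Polynomial Gap Without Convexity

Let $\mathcal X=\{-1,1\}^k$, and let $\mathcal F$ consist of the affine functions clipped to $[-1,1]$. Each is a network with two ReLU units and biases.

**Theorem 4.** *Let $\epsilon\in(0,1/2]$ and $k\ge72\log(4/\epsilon)$. There is a finite model $\mathcal P$ of one-layer generators, with $L=O(\log(k/\epsilon))$, such that*

$$\mathsf D_1\le\epsilon,\qquad\mathsf G_n\ge\frac38\quad\text{for }n\le\frac1{272}\sqrt{\frac{k}{\log(4/\epsilon)}}.$$

*Proof.* See Appendix E. □

Hence convexity cannot be dropped from Theorem 2, and the regularizer cannot be dropped from Corollary 1.

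## V. Conclusion

We compared the minimax sample complexities of the two players of a GAN, for bounded symmetric discriminator classes and models with finite covering numbers. They agree up to powers of $L$ when the discriminator must solve regularized problems over mixtures. Under Assumption 1, they also agree for the ordinary discriminator problem. When both convexity and regularization are absent, the generator can need polynomially more samples. We have not determined the optimal powers of $L$. It also remains open whether the reductions can be made computationally efficient, since eq. (6) sums over a cover and Proposition 1 uses a minimax theorem.

## Appendix A: Proof of Theorem 1

For $0\le t\le L$ and a bounded function $u$, define $\Lambda_t(u)=\log\sum_iw_t(i)e^{g_iu}$. Then $\Psi_t(h)=ph-\Lambda_t(\eta_th)/\eta_t$, and we use the same formula for $t=L$. Let $\sigma_t=\sup_{h\in\mathcal H}\Psi_t(h)$.

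**Step 1: bound $\sigma_0$.** For every $i$, we have $\Lambda_0(\eta_0h)\ge\eta_0g_ih-\log N$. By eq. (4), $\log N/\eta_0\le\epsilon$. Thus

$$\sigma_0\le\min_id_{\mathcal F}(p,g_i)+\epsilon\le\inf_{g\in\mathcal P}d_{\mathcal F}(p,g)+2\epsilon. \tag{12}$$

**Step 2: compare $\sigma_{t+1}$ with $\sigma_t$.** Eq. (7) gives

$$\Lambda_{t+1}(u)=\Lambda_t(\eta_th_t+u)-\Lambda_t(\eta_th_t).$$

Fix $h\in\mathcal H$ and let $\bar h=\frac23h_t+\frac13h\in\mathcal H$, so that $\eta_th_t+\eta_{t+1}h=\frac32\eta_t\bar h$. Then

$$\begin{aligned}
\eta_t\Psi_t(h_t)+\eta_{t+1}\Psi_{t+1}(h)&=\tfrac32\eta_t\,p\bar h-\Lambda_t\big(\tfrac32\eta_t\bar h\big)\\
&\overset{\text{(i)}}\le\tfrac32\eta_t\Psi_t(\bar h)\le\tfrac32\eta_t\sigma_t,
\end{aligned}$$

where (i) uses $\Lambda_t(\frac32u)\ge\frac32\Lambda_t(u)$, which holds because $\Lambda_t$ is convex and $\Lambda_t(0)=0$. Divide by $\eta_{t+1}=\eta_t/2$, substitute $\Psi_t(h_t)=\sigma_t-\rho_t$, and take the supremum over $h$. This gives

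$$\sigma_{t+1}\le\sigma_t+2\rho_t. \tag{13}$$

**Step 3: bound the distance by $\sigma_L$.** Since $g_ih\in[-1,1]$, Hoeffding's lemma gives $\Lambda_L(\eta_Lh)\le\eta_L\widehat ph+\eta_L^2/2$. As $\eta_L=\epsilon$,

$$d_{\mathcal F}(p,\widehat p)\le\sigma_L+\epsilon/2. \tag{14}$$

Eqs. (12)–(14) prove the theorem. □

## Appendix B: Proof of Lemma 1

**Step 1: construct $W$.** Let $\lambda=1/(\beta n)$. For a law $\nu$ of $J$, define

$$\phi(\nu)=\lambda H_\nu(J)-I_\nu(J;U),$$

where $H$ is entropy. This function is continuous on the simplex, by dominated convergence with densities taken relative to $\sum_ja_j$. Let $V$ be drawn from $J$ through any channel, independently of $U$ given $J$, and let $\nu_V$ be the posterior law of $J$. Since $I(V;U)=I(J;U)-I(J;U\mid V)$,

$$I(V;U)-\lambda I(V;J)=\mathbb E\,\phi(\nu_V)-\phi(\nu). \tag{15}$$

Let $\bar\phi$ be the least concave majorant of $\phi$, and let $\nu$ now be the given law of $J$. In dimension $N-1$, this majorant is the supremum over convex combinations of $N$ points [25, Corollary 17.1.5]. By compactness the supremum is attained, so

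$$\nu=\sum_{w=1}^Nc_w\nu_w,\qquad\bar\phi(\nu)=\sum_{w=1}^Nc_w\phi(\nu_w).$$

Define $W$ by $\mathbb P(W=w,J=j)=c_w\nu_w(j)$. Since $\bar\phi(\nu)\ge\phi(\nu)$, eq. (15) gives $\lambda I(W;J)\le I(W;U)\le I(J;U)$. This is the first claim.

**Step 2: strong data processing given $W$.** We have

$$\bar\phi(\nu)=\sum_wc_w\phi(\nu_w)\le\sum_wc_w\bar\phi(\nu_w)\le\bar\phi(\nu).$$

Hence $\phi(\nu_w)=\bar\phi(\nu_w)$ whenever $c_w>0$. Fix such a $w$, and let $J\sim\nu_w$ for the rest of the proof. For every channel from $J$ to $V$, Jensen's inequality gives $\mathbb E\phi(\nu_V)\le\bar\phi(\nu_w)=\phi(\nu_w)$. By eq. (15),

$$I(V;U)\le\lambda I(V;J). \tag{16}$$

**Step 3: resampling loses information.** Let $q=\mathbb E\,a_J$. Define a Markov chain as follows. Set $V_0=J$. Given $V_i$, put $b_i=\mathbb E[a_J\mid V_i]$, and let $V_{i+1}$ consist of $n$ fresh i.i.d. samples from $b_i$. By convexity, $q$ and all $b_i$ lie in $\mathcal P$.

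The law of $U$ given $V_i$ is $b_i$, so $I(V_i;U)=\mathbb E\,\mathrm{KL}(b_i\|q)$. By data processing and eq. (16),

$$I(V_{i+1};J)\le I(V_{i+1};V_i)\le\mathbb E\,\mathrm{KL}(b_i^{\otimes n}\|q^{\otimes n})=nI(V_i;U)\le\frac{I(V_i;J)}\beta.$$

Thus $I(V_s;J)\le\beta^{-s}\log N\le\epsilon^2$. Put $e_i=\mathbb E\,d_{\mathcal F}(b_i,q)$. Pinsker's inequality gives $d_{\mathcal F}\le\sqrt{2\,\mathrm{KL}}$. Since $\lambda\le1/2$,

$$e_s\le\sqrt{2I(V_s;U)}\le\sqrt{2\lambda\epsilon^2}\le\epsilon. \tag{17}$$

**Step 4: resampling preserves distance.** For $\gamma>0$, take a rule $\widehat f$ for this $q$ whose worst-case error in the definition of $\mathsf D_n^\alpha$ is at most $\epsilon+\gamma$. Apply it to $V_{i+1}$. Given $V_i$, these are $n$ i.i.d. samples from $b_i\in\mathcal P$, so

$$\mathbb E\,(b_i-q)\widehat f\ge\alpha e_i-\epsilon-\gamma.$$

By the Markov property, $\mathbb E[b_i\mid V_{i+1}]=b_{i+1}$. Since $\widehat f$ depends only on $V_{i+1}$ and independent randomness, the left side equals $\mathbb E\,(b_{i+1}-q)\widehat f$, which is at most $e_{i+1}$. Letting $\gamma\to0$ gives $e_i\le(e_{i+1}+\epsilon)/\alpha$. With eq. (17),

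$$\mathbb E\,d_{\mathcal F}(a_J,q)=e_0\le(s+1)\alpha^{-s}\epsilon=\kappa.$$

Averaging over $w$ proves the second claim. □

## Appendix C: Proof of Proposition 1

Under Assumption 1, $\mathcal P$ is compact and metrizable in the weak topology, and it contains the mean of every prior on it. Posterior laws therefore exist, and all posterior means lie in $\mathcal P$. The distance $d_{\mathcal F}$ is lower semicontinuous and hence Borel measurable.

**Step 1: reduce to a Bayesian problem.** Fix $R$ and $\gamma>0$. For each point $g$ of a finite $\gamma$-cover of $\mathcal P$, choose a $\gamma$-maximizer of $gh-R(h)$. Let $A\subset\mathcal H$ be the resulting finite set, and define

$$\Phi(p)=\max_{h\in A}\{ph-R(h)\}.$$

On $\mathcal P$, this is within $3\gamma$ of the supremum over $\mathcal H$. It is convex, weakly continuous, and 1-Lipschitz for $d_{\mathcal F}$.

For a prior $\pi$ on $\mathcal P$, let $\theta\sim\pi$, and let $X_1,X_2,\dots$ be i.i.d. from $\theta$. Write $X^m=(X_1,\dots,X_m)$ and

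$$S_m(\pi)=\mathbb E\,\Phi\big(\mathbb E[\theta\mid X^m]\big).$$

By Jensen's inequality, $S_m(\pi)$ is nondecreasing in $m$.

Consider the rules given by continuous maps $\delta$ from $\mathcal X^m$ to the probability simplex on $A$. Their excess risk

$$\Phi(p)-\sum_{h\in A}\big(ph-R(h)\big)\int\delta_h\,dp^{\otimes m}$$

is continuous in $p$ and affine in $\delta$. We use the following form of Fan's minimax theorem [26]. If a function on a product of two convex sets is affine in each variable, and the set of the maximizing variable is compact Hausdorff with the function continuous in that variable, then the maximum and infimum can be exchanged. Apply this to the priors and the rules $\delta$.

For a fixed prior, continuous rules are dense in $L^1$ among measurable rules. The infimum of the Bayes risk is therefore $\mathbb E\Phi(\theta)-S_m(\pi)$. As $\gamma$ is arbitrary, it suffices to prove, for every $\pi$, that

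$$\mathbb E\,\Phi(\theta)\le S_{2\beta Ln}(\pi)+L\kappa+4\epsilon. \tag{18}$$

**Step 2: replace side information by samples.** Call $J\in\{1,\dots,N\}$ a *label* if it is drawn from $\theta$ through a channel, independently of the samples given $\theta$. Put $m_0=2\beta n$. We claim that for every integer $l\ge0$, every prior and every label,

$$\mathbb E\,\Phi\big(\mathbb E[\theta\mid J]\big)\le S_{lm_0}(\pi)+l\kappa+\sqrt{2^{1-l}I(J;\theta)}. \tag{19}$$

For $l=0$, the Lipschitz property and Pinsker's inequality give

$$\mathbb E\,\Phi\big(\mathbb E[\theta\mid J]\big)-\Phi(\mathbb E\theta)\le\sqrt{2I(J;X_1)}\le\sqrt{2I(J;\theta)}.$$

Suppose that eq. (19) holds for $l$. By the chain rule,

$$\sum_{\tau=0}^{m_0-1}I(J;X_{\tau+1}\mid X^\tau)=I(J;X^{m_0})\le I(J;\theta).$$

Choose $\tau<m_0$ whose term is at most $I(J;\theta)/m_0$. Condition on $X^\tau=x$, and mark conditional quantities by a subscript $x$. Then $\theta$ has prior $\pi_x$, and $J$ is still a label for the remaining samples. Let $\iota(x)=I_x(J;X_{\tau+1})$.

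Apply Lemma 1 with $a_j=\mathbb E_x[\theta\mid J=j]$ and $U=X_{\tau+1}$, choosing $a_j\in\mathcal P$ arbitrarily when $j$ has probability zero. The resulting $W$ is again a label. Since $\theta\to J\to W$ is a Markov chain,

$$\mathbb E_x[a_J\mid W]=\mathbb E_x[\theta\mid W],\qquad I_x(W;\theta)\le\beta n\,\iota(x).$$

The Lipschitz property and the induction hypothesis for $(\pi_x,W)$ give

$$\begin{aligned}
\mathbb E_x\Phi\big(\mathbb E_x[\theta\mid J]\big)&\le\kappa+\mathbb E_x\Phi\big(\mathbb E_x[\theta\mid W]\big)\\
&\le S_{lm_0}(\pi_x)+(l+1)\kappa+\sqrt{2^{1-l}\beta n\,\iota(x)}.
\end{aligned}$$

The first and last expressions do not involve $W$, so no measurable choice of $W$ is needed. We integrate over $x$ and use three facts.

- By convexity, the integral of the left side is at least $\mathbb E\Phi(\mathbb E[\theta\mid J])$.
- The integral of $S_{lm_0}(\pi_x)$ is $S_{\tau+lm_0}(\pi)\le S_{(l+1)m_0}(\pi)$.
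- Since $\beta n\,\mathbb E\iota\le I(J;\theta)/2$, the integral of the square root is at most $\sqrt{2^{-l}I(J;\theta)}$.

This proves eq. (19) for $l+1$.

**Step 3: choose the label.** Let $J$ be the first index with $d_{\mathcal F}(\theta,g_J)\le\epsilon$. Then $d_{\mathcal F}(\mathbb E[\theta\mid J],g_J)\le\epsilon$ as well, so

$$\mathbb E\Phi(\theta)\le\mathbb E\Phi\big(\mathbb E[\theta\mid J]\big)+2\epsilon.$$

Since $I(J;\theta)\le\log N$, eq. (4) bounds the square root in eq. (19) at $l=L$ by $\sqrt2\,\epsilon$. This gives eq. (18). □

## Appendix D: Proof of Theorem 3

**Step 1: construction.** Put $T=2^k$, $r=k^2$ and $b=k^3$. For $z=(z_1,\dots,z_T)\in(\mathbb F_2^b)^T$, a sample from $p_z$ has two independent parts.

- For each $j$ independently, it reveals $z_j$ with probability $1/r$ and shows an erasure otherwise.
- It contains a uniform $\xi\in\mathbb F_2^b$ and the parities $y_j=\langle\xi,z_j\rangle$ for all $j$.

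Let $\mathcal P$ be the convex hull of the $p_z$. For each pair $e=(j,v)$ with $v\in\mathbb F_2^b$, define $f_e=(-1)^{y_j+\langle\xi,v\rangle}$, and let $\mathcal F=\{\pm f_e\}$. Assumption 1 holds, and $p_zf_{j,v}=\mathbf 1\{z_j=v\}$. For a mixture $p$, the mean $\mu_e=pf_e$ is therefore the mixing probability of $\{z_j=v\}$. In particular, $\sum_v\mu_{j,v}=1$.

For each $j$, the vector $(\lfloor\mu_{j,v}/\epsilon\rfloor)_v$ has at most $(2^b+1)^{1/\epsilon}$ possible values. Mixtures that share these vectors are within distance $\epsilon$. Hence $\log N_\epsilon\le T(b+1)/\epsilon$, which gives the bound on $L$.

**Step 2: the generator.** Draw $z$ uniformly and take $m\le k^3/2$ samples from $p_z$. Each $z_j$ is never revealed with probability

$$(1-1/r)^m\ge4^{-m/r}\ge1/T,$$

independently over $j$. With probability at least $1-\exp(-1)$, some $z_j$ is never revealed. Given the data, the first such $z_j$ is uniform on an affine space of dimension at least $b-m\ge1$.

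Split this space into pairs $\{v,v'\}$. For any estimate, the errors on $f_{j,v}$ under $z_j=v$ and under $z_j=v'$ sum to at least one. The conditional expected distance is thus at least $1/2$, and $\mathsf G_m\ge(1-\exp(-1))/2>0.3$.

**Step 3: the discriminator.** Fix $R$ and take two batches of $n$ samples. Call $e=(j,v)$ *listed* if the first batch reveals the value $v$ at position $j$. Let $\widehat\mu_e$ be the mean of $f_e$ on the second batch. Put $C_e=\{\widehat\mu_e\}$ if $e$ is listed, and $C_e=\{0,\widehat\mu_e\}$ otherwise.

For each $h\in\mathcal H$, fix a representation $h=\sum_ec_e(h)f_e$ with $\sum_e|c_e(h)|\le1$, and define its pessimistic value

$$\ell(h)=\sum_e\min_{u\in C_e}c_e(h)\,u.$$

Let $\widehat h$ maximize $\ell(h)-R(h)$, and let the deterministic $h^*$ maximize $ph-R(h)$, both up to an arbitrarily small $\gamma$. The excess risk is at most

$$\big(\ell(\widehat h)-p\widehat h\big)+\big(ph^*-\ell(h^*)\big)+2\gamma. \tag{20}$$

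The first term is at most $\max_e\operatorname{dist}(\mu_e,C_e)$. Let $E$ be the set of pairs that are listed or have $\mu_e>1/n$. Then $|E|\le2nT$, and $E$ is independent of the second batch. Outside $E$ we have $0\in C_e$ and $\mu_e\le1/n$. By the sub-Gaussian maximal inequality, the first term has expectation at most

$$\frac1n+\mathbb E\max_{e\in E}|\widehat\mu_e-\mu_e|\le\frac1n+\sqrt{\frac{2\log(4nT)}n}.$$

The second term in eq. (20) is at most

$$\sum_e|c_e(h^*)|\Big(|\widehat\mu_e-\mu_e|+\mu_e\mathbf 1\{e\text{ is not listed}\}\Big).$$

Its expectation is at most $n^{-1/2}+\max_{\mu\in[0,1]}\mu(1-\mu/r)^n\le n^{-1/2}+r/n$.

For $n\le k^3$, we have $\log(4nT)\le3k$ and $\sqrt{k/n}\le k^2/n$. Using $k\ge2$,

$$\mathsf R_{2n}\le\Big(\sqrt6+\frac1{\sqrt2}+\frac54\Big)\frac{k^2}n\le\frac{5k^2}n.\qquad\square$$

## Appendix E: Proof of Theorem 4

**Step 1: construction.** For a fixed $z\in\{-1,1\}^k$, Hoeffding's inequality shows that at most a fraction $e^{-k/8}$ of the cube has $\langle z,z'\rangle>k/2$. A greedy choice therefore gives a set $\mathcal C$ of at least $e^{k/8}$ points with pairwise inner products at most $k/2$.

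Define $\gamma\in(0,1]$ by $\gamma^4=72\log(4/\epsilon)/k$. Let $p_z$ be the law of $\operatorname{sign}(\gamma z+Z)$, where $Z$ is uniform on $[-1,1]^k$. Its coordinates are independent with means $\gamma z_i$. Put $\mathcal P=\{p_z:z\in\mathcal C\}$. Since $|\mathcal C|\le2^k$, we have $L=O(\log(k/\epsilon))$.

**Step 2: the discriminator.** Given one sample $X\sim p_z$, let $\widehat f(\mathbf x)$ be the clipped affine function of $\langle X,\mathbf x\rangle$ that equals $-1$ below $\frac23\gamma^2k$ and $1$ above $\frac56\gamma^2k$.

For an independent $X'\sim p_{z'}$, the product $\langle X,X'\rangle$ is a sum of $k$ independent signs. Its mean is $\gamma^2k$ if $z'=z$, and at most $\gamma^2k/2$ otherwise. A one-sided deviation of $\gamma^2k/6$ has probability at most $e^{-\gamma^4k/72}=\epsilon/4$. Therefore

$$\mathbb E\,(p_z-p_{z'})\widehat f\ge2-\epsilon\qquad\text{for all }z'\ne z. \tag{21}$$

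If $q\in\operatorname{conv}\mathcal P$ gives weight $c$ to $p_z$, then $d_{\mathcal F}(p_z,q)\le2(1-c)$, while $\mathbb E\,(p_z-q)\widehat f\ge(1-c)(2-\epsilon)$. Hence $\mathsf D_1\le\epsilon$.

**Step 3: the generator.** By eq. (21), distinct members of $\mathcal P$ are at distance at least $3/2$. Each has KL divergence at most $k\gamma^2$ from the uniform distribution. The bound on $n$ gives $n\gamma^2\le1/32$, and the bound on $k$ gives $\log2\le k/32$. For $z$ uniform on $\mathcal C$, Fano's inequality shows that any decoder errs with probability at least

$$1-\frac{nk\gamma^2+\log2}{k/8}\ge\frac12.$$

An estimate at distance less than $3/4$ from $p_z$ identifies $z$. Hence $\mathsf G_n\ge3/8$. □
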